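\documentclass[journal,10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\par\textit{Proof:} }
\newcommand{\epf}{\hfill$\blacksquare$\par}

\begin{document}
\title{Sparse Data That No Single Atom Can See -- Limits of Sum of Outer Products Dictionary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learned synthesis dictionaries are a standard tool for representing signals sparsely. Sum of outer products dictionary learning (SOUP-DIL) fits such a dictionary by improving one sparse rank-one term at a time. This work asks whether data that benefit greatly from $J$ atoms must also benefit appreciably from one freely chosen atom. The answer is no. For every sufficiently large fixed sparsity $s$, we use fast matrix multiplication to construct $J^{s^{1/6}}$ signals that are exactly $s$-sparse in a common dictionary of $J$ atoms, yet have pairwise inner products much smaller than $1/s$. The $J$ atoms remove almost all of the $\ell_0$ penalized objective, whereas the best single atom merely copies one signal. We show that the worst-case ratio of these two improvements is superpolynomial but subexponential in $J$, and that per atom it is exponential in the signal dimension. We also construct data on which $J$ atoms remove a constant fraction of the objective, while $J^{1-\delta}$ atoms beat memorization by at most a logarithmic factor. Finally, we obtain an unconditional lower bound on the work done by SOUP-DIL from zero codes, for every initial dictionary.
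\end{abstract}

\section{Introduction}\label{sec1}

Sparse models underlie many methods for compressing and restoring signals, and they often work best when learned from data. This work concerns the relation between a learned dictionary and the individual atoms from which algorithms assemble it. We review the relevant background and then describe the results.

\subsection{Synthesis Model and Dictionary Learning}

In the synthesis model, a signal $y\in\R^n$ is approximated by $Dx$, where the dictionary $D\in\R^{n\times J}$ has unit columns (atoms) and $x$ has few non-zeros. Learning $D$ from a training matrix $Y\in\R^{n\times N}$ is NP-hard \cite{till}, and practical methods such as K-SVD \cite{ksvd} rely on alternating updates.

Ravishankar, Nadakuditi, and Fessler \cite{soup,soup2} treat the $\ell_0$ penalized formulation of \cite{bao} by writing the approximation to $Y$ as a sum of $J$ sparse outer products. Their SOUP-DIL algorithm updates these terms in turn, and sparse coding reduces to thresholding the correlations of one atom with a residual. They also suggest using the contributions of the individual terms to choose the number of atoms.

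Guarantees for building a dictionary one atom at a time typically assume limited cancellation between atoms. When atoms are selected from a fixed list, the fit has approximately diminishing returns under conditions on coherence \cite{kc} or sparse eigenvalues \cite{dk}. For unrestricted atoms, Bhaskara and Tai \cite{bt} give a greedy algorithm whose dictionary size and sparsity depend on a bound $\Lambda$ on $\|x\|_2^2/\|y\|_2^2$. Recent lower bounds for approximating almost orthogonal sets also rely on control of the coefficients \cite{ep}.

The usual example of cancellation, given for instance in \cite{bt}, consists of two nearly parallel atoms and a signal along their difference. That example disappears when the atoms are free, since the difference can itself be made an atom. It leaves open whether the benefit of a dictionary can be hidden from \emph{every} direction in the signal space.

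\subsection{Contributions}

We compare the optimal decrease $G_J$ of the SOUP objective using $J$ atoms with the optimal decrease $G_1$ using one. Orthonormal dictionaries gain at most $JG_1$, and trivially $G_J\le NG_1$. We prove that the trivial bound is asymptotically attained, even when $N$ grows faster than every power of $J$. For $N$ equal to any fixed power of $J$, constant sparsity and dimension $O(\log J)$ suffice to come within any fixed fraction of it. We give complementary upper bounds, show that $G_J$ can rise abruptly after a long plateau, and derive consequences for SOUP-DIL. To our knowledge, this comparison has not been studied before.

The constructions use two classical tensors, those of matrix multiplication \cite{str,cw} and of the permanent \cite{glynn}. Both have short rank-one decompositions but little correlation with any rank-one tensor; see Derksen \cite{derk}. We embed them using sign matrices, so that the rank-one terms of all the embeddings fall in one small table. Tabulating short sums is an old device \cite{four}, and a sparse factorization can be viewed as a linear data structure \cite{dgw}. The new point is that the embedded tensors can be both nearly orthogonal and far more numerous than the table entries.

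\subsection{Organization}

Section~\ref{sec2} formulates the question. Section~\ref{sec3} gives the constructions and their properties. Section~\ref{sec4} states the main results, whose proofs are in the appendices. Section~\ref{sec5} applies them to SOUP-DIL, and Section~\ref{sec6} concludes.

\section{Problem Formulations}\label{sec2}

\subsection{$\ell_0$ Penalized Formulation}

Let $y_i$, $d_j$, and $c_j$ be the columns of $Y$, $D$, and $C\in\R^{N\times J}$. Row $i$ of $C$ is the code of $y_i$. For $\lambda>0$, the problem in \cite{soup} is
\begin{align*}
(\mathrm{P1})\;\;\min_{C,D}\;& f(C,D)\triangleq\|Y-DC^T\|_F^2+\lambda^2\|C\|_0\\
\mathrm{s.t.}\;&\|d_j\|_2=1,\;\;\|c_j\|_\infty\le L\;\;\forall j.
\end{align*}
We use the value $L=\|Y\|_F$ suggested there. An iteration of SOUP-DIL visits each $j$ once. With $E_j=Y-\sum_{k\ne j}d_kc_k^T$, it obtains $c_j$ from $E_j^Td_j$ by zeroing the entries of magnitude below $\lambda$ and truncating the others at $L$. It then sets $d_j=E_jc_j/\|E_jc_j\|_2$, or resets $d_j$ if $c_j=0$.

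\subsection{The Gain of a Dictionary}

The \emph{gain} of a feasible pair is $\Delta(C,D)\triangleq\|Y\|_F^2-f(C,D)$, and $G_J$ denotes its maximum over pairs with $J$ atoms. Put $\phi(d,y)\triangleq\max(\ip{d}{y}^2-\lambda^2,0)$. For one atom the optimal code is given by hard thresholding and the bound $L$ is inactive, so
\begin{equation}\label{g1}
G_1=\max_{\|d\|_2=1}\sum_{i=1}^N\phi(d,y_i).
\end{equation}
Expanding the square in $f$ gives
\begin{align*}
\Delta(C,D)&=\sum_{j=1}^J\Delta(c_j,d_j)+\|C\|_F^2-\|DC^T\|_F^2\\
&\le JG_1+\|C\|_F^2-\|DC^T\|_F^2.
\end{align*}
Hence the gain is at most $JG_1$ if $D$ has orthonormal columns, or if $C$ and $D$ are nonnegative. We ask how large $G_J/G_1$ can be in general, and in particular whether it is bounded by a polynomial in $J$.

\section{Constructions and Properties}\label{sec3}

\subsection{Incoherent Training Signals}

The \emph{coherence} of a set of unit vectors is the largest magnitude of an inner product between two distinct members. Here we apply this notion to the training signals.

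\begin{prop}\label{p1}
Let $0<\lambda<1$, and let $y_1,\dots,y_N$ be unit vectors with coherence $\mu\le\lambda^2/2$. Then each unit vector $d$ satisfies $|\ip{d}{y_i}|\ge\lambda$ for at most $2/\lambda^2$ indices $i$. Moreover, $G_1=1-\lambda^2$, and this is attained by $d=y_1$.
\end{prop}

\pf Suppose there are $k\ge1$ such indices. By Gershgorin's theorem, the Gram matrix of these signals has norm at most $1+(k-1)\mu$. Summing over them,
\[
k\lambda^2\le\sum_i\ip{d}{y_i}^2\le1+(k-1)\lambda^2/2.
\]
Thus $k\le2/\lambda^2$, and the sum in \eqref{g1} is at most $1+(k-1)\lambda^2/2-k\lambda^2\le1-\lambda^2$. The choice $d=y_1$ gives equality.\epf

An exact $s$-sparse code of a unit signal gains at least $1-s\lambda^2$. We therefore seek many $s$-sparse signals with coherence much smaller than $1/s$. Both constructions below start from the following packing of sign matrices.

\begin{prop}\label{p2}
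There is an absolute constant $\kappa_0\ge8$ with the following property. If $0<\epsilon\le1/2$ and $m\ge\kappa_0p/\epsilon^2$, there is a set $\U$ of at least $\frac12\exp(\epsilon^2pm/16)$ matrices of size $m\times p$, with entries $\pm m^{-1/2}$, such that
\[
\|U^TU-I\|_2\le\epsilon,\qquad\|U^TV\|_F\le\epsilon\sqrt p
\]
for all distinct $U,V\in\U$.
\end{prop}

\pf Call a matrix good if it satisfies the first inequality. Let $U$ have independent uniform signs. For large $\kappa_0$, it is good with probability at least $1/2$, by the standard singular value bound for matrices with independent sub-Gaussian rows \cite[Thm.~4.6.1]{ver}.

Fix a good $V$, so that $\|V\|_2^2\le2$. Let $\sigma\in\{\pm1\}^m$ be uniform and let $g\in\R^p$ be an independent standard Gaussian vector. Using $\cosh t\le e^{t^2/2}$,
\begin{align*}
\E\,e^{\|V^T\sigma\|_2^2/8}=\E\,e^{\ip{Vg}{\sigma}/2}
&\le\E\,e^{\|Vg\|_2^2/8}\\
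&\le\E\,e^{\|g\|_2^2/4}=2^{p/2}.
\end{align*}
The columns of $U$ are independent, so $\E\exp(m\|V^TU\|_F^2/8)\le e^{p^2/2}$. Markov's inequality and $m\ge8p/\epsilon^2$ give
\[
\Pr\big(\|V^TU\|_F>\epsilon\sqrt p\big)\le e^{-\epsilon^2pm/16}.
\]
Let $\U$ be a maximal set of good matrices satisfying the pairwise condition. Every good $U$ has $\|V^TU\|_F>\epsilon\sqrt p$ for some $V\in\U$. For $U\notin\U$ this follows from maximality, and for $U\in\U$ we take $V=U$. A union bound yields $1/2\le|\U|e^{-\epsilon^2pm/16}$.\epf

\subsection{Signals from Matrix Multiplication}

Index the standard basis of $\R^{r^2}$ by pairs. The tensor of $r\times r$ matrix multiplication is
\[
T_r=\sum_{a,b,c=1}^re_{ab}\otimes e_{bc}\otimes e_{ca},\qquad\|T_r\|_2^2=r^3.
\]
Suppose that
\begin{equation}\label{dec}
T_r=\sum_{l=1}^sw_l\,\xi_l\otimes\eta_l\otimes\zeta_l,
\end{equation}
where $w_l\in\R$ and $\xi_l,\eta_l,\zeta_l$ are integer vectors of $\ell_1$ norm at most $B$.

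\begin{prop}\label{p3}
Take $\U$ from Proposition~\ref{p2} with $p=r^2$. For $U\in\U$, let $z_U=U^{\otimes3}T_r$ and $y_U=z_U/\|z_U\|_2$. These signals have coherence at most $8\epsilon^3$ and are $s$-sparse in a common dictionary with at most $(2B+1)^{3m}$ atoms. Their coefficients are bounded by a constant that depends only on \eqref{dec}. Every atom $d$ of this dictionary satisfies $|\ip{d}{y_U}|\le8r^{-3/2}$.
\end{prop}

\pf The squared singular values of $U$ lie in $[1/2,2]$, so $\|z_U\|_2^2\ge r^3/8$. For $U\ne V$, let $A=U^TV$, and rearrange its entries as $\tilde A_{aa',bb'}=A_{ab,a'b'}$. Then
\[
\ip{z_U}{z_V}=\sum A_{ab,a'b'}A_{bc,b'c'}A_{ca,c'a'}=\operatorname{tr}(\tilde A^3).
\]
For any three square matrices of the same size,
\begin{equation}\label{tr}
|\operatorname{tr}(X_1X_2X_3)|\le\|X_1\|_F\|X_2\|_F\|X_3\|_F.
\end{equation}
Hence $|\ip{z_U}{z_V}|\le\|A\|_F^3\le\epsilon^3r^3$, which proves the coherence bound.

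Take as atoms the normalized tensors $v_1\otimes v_2\otimes v_3$, where the $v_k$ are non-zero vectors in $\mathbb Z^m\cap[-B,B]^m$. By \eqref{dec},
\[
z_U=\sum_{l=1}^sw_l\,(U\xi_l)\otimes(U\eta_l)\otimes(U\zeta_l).
\]
Each factor, multiplied by $\sqrt m$, belongs to $\mathbb Z^m\cap[-B,B]^m$. Every term is therefore a multiple of an atom. The resulting code of $y_U$ has $\ell_1$ norm at most $8r^{-3/2}\sum_l|w_l|\|\xi_l\|_2\|\eta_l\|_2\|\zeta_l\|_2$.

Finally, for unit $v_1,v_2,v_3$, reshape $U^Tv_k$ into an $r\times r$ matrix $X_k$. Then $\ip{v_1\otimes v_2\otimes v_3}{z_U}=\operatorname{tr}(X_1X_2X_3)$, whose magnitude is at most $2^{3/2}$ by \eqref{tr}. Dividing by $\|z_U\|_2$ proves the last claim.\epf

Coherence of order $1/s$ corresponds to $\epsilon\approx s^{-1/3}$. The logarithm of the number of signals is then of order $r^2s^{-2/3}m$, while that of the number of atoms is of order $m\log(2B+1)$. Schoolbook multiplication has $s=r^3$ and gives no advantage. A subcubic algorithm makes $r^2s^{-2/3}$ a positive power of $s$.

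\subsection{Signals from Polarization}

The second construction lets the sparsity grow with the dictionary size.

\begin{prop}\label{p4}
Let $p\ge1$, $\epsilon=10^{-3}$, and $m=\lceil\kappa_0p/\epsilon^2\rceil$. There are at least $\frac12e^{p^2/2}$ unit signals with coherence at most $2.16^{-p}$ that are $2^p$-sparse in a common dictionary with at most $(p+1)^m$ atoms. Their coefficients have magnitude at most $2^p$.
\end{prop}

\pf The polarization identity (cf. \cite{glynn,derk}) states that
\[
\psi\triangleq\sum_\pi e_{\pi(1)}\otimes\dots\otimes e_{\pi(p)}
=2^{-p}\!\!\sum_{\sigma\in\{\pm1\}^p}\!\!\sigma_1\cdots\sigma_p\,\sigma^{\otimes p},
\]
where $\pi$ ranges over permutations. Take $\U$ from Proposition~\ref{p2}, which has the required size. The signals are the normalizations of $z_U=U^{\otimes p}\psi$, and $\|z_U\|_2^2\ge(1-\epsilon)^pp!$.

Each $z_U$ is a combination of the $2^p$ tensors $(U\sigma)^{\otimes p}$. Since $\sqrt m\,U\sigma\in\{-p,-p+2,\dots,p\}^m$, at most $(p+1)^m$ such tensors occur in total. As $p!\ge(p/e)^p$, the code of a normalized signal has $\ell_1$ norm at most
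\[
\frac{((1+\epsilon)p)^{p/2}}{((1-\epsilon)^pp!)^{1/2}}
\le\Big(e\,\frac{1+\epsilon}{1-\epsilon}\Big)^{p/2}\le2^p.
\]

For $U\ne V$, we have $\ip{z_U}{z_V}=p!\operatorname{per}A$ with $A=U^TV$. Take a singular value decomposition $A=O_1\Sigma O_2^T$. The singular values $t_k$ satisfy $t_k\le1+\epsilon$ and $\sum_kt_k\le\sqrt p\,\|A\|_F\le\epsilon p$. Put $F_1=O_1\Sigma^{1/2}$ and $F_2=O_2\Sigma^{1/2}$. If $g\in\mathbb C^p$ is standard complex Gaussian, Wick's formula gives
\[
\operatorname{per}A=\E\prod_{k=1}^p(F_1g)_k\overline{(F_2g)_k}.
\]
Both $\|F_1g\|_2^2$ and $\|F_2g\|_2^2$ equal $X=\sum_kt_k|g_k|^2$. Apply the arithmetic-geometric mean inequality, followed by $x\le e^{0.8x}/(0.8e)$. Since the $|g_k|^2$ are independent unit exponentials,
\begin{align*}
|\operatorname{per}A|\le\E(X/p)^p
&\le(0.8e)^{-p}\prod_k(1-0.8t_k)^{-1}\\
&\le(0.8e)^{-p}e^{5\epsilon p}.
\end{align*}
The last step uses $-\log(1-0.8t)\le0.8t/(1-0.8t)\le5t$ for $0\le t\le1+\epsilon$. The coherence bound follows from $0.8e(1-\epsilon)e^{-5\epsilon}>2.16$.\epf

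\subsection{Upper Bounds on the Gain}

\begin{prop}\label{p5}
For all $Y$ and $\lambda$, we have $G_J\le NG_1$. A feasible pair with $J$ atoms and at most $s$ non-zeros per signal has gain at most $J^sG_1$. For each integer $k\ge1$,
\begin{equation}\label{up}
G_J\le\Big(J^{2k-1}+2k\,5^{\lceil\min(n,J)/k\rceil}\Big)G_1.
\end{equation}
\end{prop}

\pf Fix $D$, and let $P_S$ project onto the span of the atoms indexed by $S$. A signal $y$ coded on the support $S$ contributes at most $\|P_Sy\|_2^2-\lambda^2|S|$ to the gain. This is at most $\max(\|y\|_2^2-\lambda^2,0)\le G_1$, which proves the first claim.

For nonempty $S$, let $u_S$ be the normalized component of $d_{\max S}$ orthogonal to the other atoms in $S$, omitted if that component is zero. Gram--Schmidt orthogonalization gives
\begin{equation}\label{gs}
\|P_Sy\|_2^2-\lambda^2|S|\le\sum_{S'}\phi(u_{S'},y),
\end{equation}
where $S'$ ranges over the nonempty initial segments of $S$. There are at most $J^s$ nonempty sets of size at most $s$. Summing \eqref{gs} over the signals and using \eqref{g1} proves the second claim.

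For \eqref{up}, signals with $|S|\le2k-1$ contribute at most $J^{2k-1}G_1$ by the same argument. Split the range $W$ of $D$ into at most $k$ orthogonal subspaces $W_b$ of dimension at most $\lceil\min(n,J)/k\rceil$. Choose a $1/2$-net of the unit sphere of each $W_b$, with at most $5^{\dim W_b}$ points. For any $y$, this net contains a $v_b$ with $\ip{v_b}{y}\ge\frac78\|P_{W_b}y\|_2$. If $|S|\ge2k$, then
\[
\|P_Sy\|_2^2-\lambda^2|S|\le\|P_Wy\|_2^2-2k\lambda^2\le2\sum_b\phi(v_b,y).
\]
Summing over the remaining signals and applying \eqref{g1} to each net point completes the proof.\epf

\section{Gain Analysis}\label{sec4}

\subsection{Definitions and Notations}

The exponent $\omega$ of matrix multiplication is the infimum of the numbers $w$ for which $T_r$ is a sum of $O(r^w)$ rank-one tensors. It is the same over all fields of characteristic zero \cite[Ch.~15]{bcs}, and $\omega<2.376$ \cite{cw}. Logarithms are natural.

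\begin{definition}
The following suprema are taken over all $Y$ and $\lambda$ with $G_1>0$. Sizes that are not displayed are unrestricted.
\begin{itemize}
\item $R(J,N)$ is the supremum of $G_J/G_1$ for $N$ signals.
\item $R_s(J)$ is the supremum of $\Delta(C,D)/G_1$ for feasible pairs with $J$ atoms and at most $s$ non-zeros per signal.
\item $\bar R(n)$ is the supremum of $G_J/(JG_1)$ for signals in $\R^n$.
\end{itemize}
\end{definition}

\subsection{Main Results}

The first result gives data of constant sparsity for which memorizing one signal is the best use of one atom.

\begin{theorem}\label{t1}
Fix $\alpha>0$ and $\beta>1$ with $\alpha+2\beta/3<2/\omega$. Let $s$ be sufficiently large, and set $\lambda^2=s^{-\beta}$. For all sufficiently large $J$ and every integer $N$ with
\[
J\le N\le J^{s^\alpha},
\]
there is a matrix $Y\in\R^{n\times N}$ with unit columns and $n=O(s^{2\beta}\log N)$ such that the following hold.
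\begin{enumerate}
\item The columns have coherence at most $\lambda^2/2$.
\item $Y=D_*C_*^T$ for a feasible pair with $J$ atoms and at most $s$ non-zeros per signal. The entries of $C_*$ are bounded independently of $J$ and $N$.
\item Every entry of $D_*^TY$ has magnitude less than $\lambda$.
\item $G_1=1-\lambda^2$, whereas $G_J\ge\Delta(C_*,D_*)\ge(1-s^{1-\beta})N$.
\end{enumerate}
\end{theorem}

\pf See Appendix~\ref{a1}.\epf

The values $\alpha=1/6$ and $\beta=1.01$ are admissible. Strassen's algorithm \cite{str} already gives a positive $\alpha$. The recently announced bound $\omega\le9/4$ \cite{oai}, which we do not use, would allow every $\alpha<2/9$.

The next theorem describes the worst case in terms of each problem size.

\begin{theorem}\label{t2}
There are absolute constants $\kappa_1,\kappa_2>0$ for which the following hold.
\begin{enumerate}
\item As $J\to\infty$, we have $R(J,N)=(1-o(1))N$ uniformly for
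\[
N\le\exp\big(\kappa_1(\log J/\log\log J)^2\big).
\]
For all $N$ and $J\ge2$, we have $R(J,N)\le\exp(\kappa_2\sqrt{J\log J})$.
\item If $0<\alpha<2/\omega-2/3$, then for all sufficiently large $s$, and all $J$ sufficiently large in terms of $s$,
\[
J^{s^\alpha}\le R_s(J)\le J^s.
\]
\item $\bar R(n)=e^{\Theta(n)}$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

\pf See Appendix~\ref{a2}.\epf

Thus no polynomial in $J$ bounds $G_J/G_1$. One might still expect the structure to become apparent once many atoms are optimized jointly. It can in fact stay hidden from all dictionaries with $J^{1-\delta}$ atoms.

\begin{theorem}\label{t3}
For every $\gamma\ge1$ and $0<\delta<1$, there are constants $h,\kappa>0$ with the following property. For infinitely many $J$, there exist $\lambda\in(0,1)$ and $N\ge J^\gamma$ unit signals in dimension $n\le\kappa\log J$ such that
\[
G_J\ge hN,\qquad G_q\le2nq\quad\text{for all }1\le q\le J^{1-\delta}.
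\]
\end{theorem}

\pf See Appendix~\ref{a3}.\epf

The proof gives $\lambda^2<1/2$, so copying $q$ signals already gains more than $q/2$. Up to $q=J^{1-\delta}$, the global optimum of (P1) is therefore within a logarithmic factor of memorization. By $q=J$, the gain is at least of order $J^\gamma$, for any prescribed $\gamma$. A rule that stops adding atoms when their benefit is small can miss this structure even if it solves every smaller problem exactly.

\section{Consequences for the Algorithm}\label{sec5}

\begin{theorem}\label{t4}
Let $Y$, $\lambda$, and $D_*$ be as in Theorem~\ref{t1}. Run SOUP-DIL with any number $J'$ of atoms, starting from $C^0=0$.
\begin{enumerate}
\item For every initial dictionary, order of updates, and rule for resetting atoms, the iterates after $K$ iterations satisfy
\[
\|Y-D^K(C^K)^T\|_F^2\ge N-2KJ'/\lambda^2.
\]
\item If $D^0=D_*$, the first iteration assigns no coefficient.
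\item If $D^0$ consists of distinct training signals, the iterates are constant after one iteration, with objective $N-J'(1-\lambda^2)$. No replacement of one outer product improves this point.
\end{enumerate}
\end{theorem}

\pf While the code of $y_i$ is zero, column $i$ of $E_j$ equals $y_i$. The signal then receives a coefficient only if $|\ip{d_j}{y_i}|\ge\lambda$. By Proposition~\ref{p1}, each of the $KJ'$ visits gives a first coefficient to at most $2/\lambda^2$ signals. Every other signal has squared error one, which proves 1). Claim 2) follows from part 3) of Theorem~\ref{t1}.

For 3), suppose $d_j^0=y_j$. Inductively, column $j$ of $E_j$ is $y_j$, and each other column is zero or a different training signal. The coherence is below $\lambda$, so the update sets $c_j=e_j$ and $d_j=y_j$. Proposition~\ref{p1}, applied to the non-zero columns of $E_j$, shows that this outer product is globally optimal given the others.\epf

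Halving the squared error thus takes at least $\lambda^2N/4$ atom updates, each of which passes through the data. For fixed $s$, the work is at least quadratic in $N$, although an exact $s$-sparse representation with far fewer than $N$ atoms exists.

Moreover, a moderate enlargement of the dictionary cannot remove the cancellation. Consider any dictionary $D$ with $J'$ atoms. All but $2J'/\lambda^2$ signals have correlation below $\lambda$ with every atom. For such a signal, $\|y-Dx\|_2\le1/2$ implies $1/2\le\ip{y}{Dx}<\lambda\|x\|_1$, and hence
\[
\|x\|_0\|x\|_2^2\ge\|x\|_1^2>s^\beta/4.
\]
Achieving this accuracy for all signals at sparsity $O(s)$ therefore forces $\Lambda=\Omega(s^{\beta-1})$ in every dictionary with fewer than $\lambda^2N/2$ atoms. This is consistent with \cite{bt}, whose algorithm uses a lower threshold and a larger sparsity.

\section{Conclusions}\label{sec6}

The terms of a sum of sparse outer products can be far more useful together than any term is alone. The worst-case ratio $G_J/G_1$ asymptotically equals the number of signals throughout a superpolynomial range, and the optimal gain can remain near the level of memorization until $J^{1-\delta}$ atoms are available. SOUP-DIL started from zero codes makes little progress on the data of Theorem~\ref{t1}, even from the generating dictionary.

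These are asymptotic worst-case results with large constants, and they make no prediction about natural images. Two quantitative gaps remain. We have located the exponent of $J$ in $R_s(J)$ only between $s^{2/\omega-2/3-o(1)}$ and $s$. The growth of $\sup_NR(J,N)$ between the two bounds in Theorem~\ref{t2} is also undetermined.

\appendices

\section{Proof of Theorem~\ref{t1}}\label{a1}

Implied constants here depend only on $\alpha$ and $\beta$. Choose $w>\omega$ with $\alpha+2\beta/3<2/w$. For some $r_0\ge2$, the tensor $T_{r_0}$ is a sum of at most $r_0^w$ rank-one tensors over $\mathbb Q$. Moving the denominators into the weights makes all the factors integer vectors.

Let $r=r_0^\ell$ be the largest power of $r_0$ with $r^w\le s$, so that $r\ge s^{1/w}/r_0$. Up to relabeling coordinates, $T_r$ is the $\ell$th Kronecker power of $T_{r_0}$. It therefore has a decomposition \eqref{dec} with at most $s$ terms. The $\ell_1$ norm is multiplicative under Kronecker products, so $\log(2B+1)=O(\log s)$. Set
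\[
\epsilon=\tfrac14s^{-\beta/3},\qquad
m=\Big\lfloor\frac{\log J}{3\log(2B+1)}\Big\rfloor.
\]
For large $J$, we have $m\ge\kappa_0r^2/\epsilon^2$. Proposition~\ref{p3} then gives a dictionary with at most $J$ atoms, which we pad by repeating an atom. The signals have coherence at most $\mu_0\triangleq8\epsilon^3=\lambda^2/8$, and their number satisfies
\[
\log(2|\U|)\ge\frac{\epsilon^2r^2m}{16}
=\Omega\Big(\frac{s^{2/w-2\beta/3}}{\log s}\Big)\log J.
\]
For large $s$, this implies $|\U|\ge J^{s^\alpha}$. Keep any $N$ of the signals.

Next, apply the Johnson--Lindenstrauss lemma \cite{jl} to the signals and atoms together, which form at most $2N$ unit vectors. It provides a linear map into dimension $O(\mu_0^{-2}\log N)$ that changes their squared norms and pairwise inner products by at most $\mu_0$. Normalize the images. The coherence of the signals is now at most $2\mu_0/(1-\mu_0)\le\lambda^2/2$, which proves 1).

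By linearity, the sparse representations remain exact, and each coefficient changes by a factor of at most two. The coefficients are thus bounded independently of $J$ and $N$. They are at most $L=\sqrt N\ge\sqrt J$ for large $J$, which proves 2).

An inner product between an atom and a signal has magnitude at most
\[
\frac{8r^{-3/2}+\mu_0}{1-\mu_0}=O\big(s^{-3/(2w)}+s^{-\beta}\big).
\]
Since $\beta<3/w$, this is less than $\lambda=s^{-\beta/2}$ for large $s$, which proves 3). Finally, 4) follows from Proposition~\ref{p1} and $f(C_*,D_*)\le\lambda^2sN$.\epf

\section{Proof of Theorem~\ref{t2}}\label{a2}

All the upper bounds follow from Proposition~\ref{p5}. For part 1), take $k=\lceil\sqrt{J/\log J}\rceil$ in \eqref{up}. For part 3), take $k=1$, which gives $\bar R(n)\le1+2\cdot5^n$.

Consider the lower bound in part 1). If $N\le J$, orthonormal signals and $\lambda=1/2$ give $G_J=NG_1$. Suppose $N>J$. Let $p$ be the largest integer with $(p+1)^m\le J$, where $m$ is as in Proposition~\ref{p4}. Since $m=O(p)$, we have $p=\Omega(\log J/\log\log J)$. For small enough $\kappa_1$, that proposition supplies $N$ signals throughout the stated range. Their codes are feasible because $\sqrt N\ge\sqrt J\ge2^p$.

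Take $\lambda^2=2\cdot2.16^{-p}$. Then $G_1\le1$ by Proposition~\ref{p1}, while
\[
G_J\ge N(1-2^p\lambda^2)=N\big(1-2(2/2.16)^p\big).
\]
The factor multiplying $N$ depends only on $J$ and tends to one.

For part 2), choose $\alpha'>\alpha$ and $\beta>1$ with $\alpha'+2\beta/3<2/\omega$. Apply Theorem~\ref{t1} with $N=\lfloor J^{s^{\alpha'}}\rfloor$. For large $s$ and $J$, it gives $R_s(J)\ge N/2\ge J^{s^\alpha}$.

For part 3), take $\alpha=1/6$ and $\beta=1.01$ in Theorem~\ref{t1}. Fix an admissible $s$ with $s^\alpha\ge2$ and $s^{1-\beta}\le1/2$, and let $N=J^2$. We obtain $G_J/(JG_1)\ge J/2$ in dimension at most $\kappa\log J$, for an absolute constant $\kappa$. Given a large $n$, choose $J=\lfloor e^{n/\kappa}\rfloor$ and append zero coordinates as needed.\epf

\section{Proof of Theorem~\ref{t3}}\label{a3}

We first find a dictionary size below which the number of usefully coded signals falls steeply. We then sample from the signals coded at that size.

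\subsection{Choice of the Dictionary Size}

We may assume that $\gamma$ is an integer. Take $\alpha=1/6$ and $\beta=1.01$. Fix $s$ large enough for Theorem~\ref{t1}, and such that
\[
s^{-\beta}\le\frac1{4s},\qquad s^{1/6}\ge4\gamma I,\qquad
I\triangleq\Big\lceil\frac{\log(4s)}{\delta}\Big\rceil.
\]
Let $J_0$ be a large integer. Theorem~\ref{t1} gives a set $\mathcal F$ of $M=\lfloor J_0^{s^{1/6}}\rfloor$ unit signals with coherence at most $1/(8s)$. They are $s$-sparse in a dictionary of $J_0$ atoms and have dimension $n=O(\log J_0)$. From here on, implied constants may depend on $\gamma$ and $\delta$.

Put $N=J_0^\gamma$ and $L=\sqrt N$. For large $J_0$, the coefficients of these representations are at most $L$ in magnitude. Say that a dictionary $D$ \emph{serves} a unit signal $y$ at penalty $\tau$ if some $x$ with $\|x\|_\infty\le L$ satisfies
\[
\|y-Dx\|_2^2+\tau\|x\|_0<1.
\]
Any such code has $1\le\|x\|_0<1/\tau$. For $0\le i\le I$, set
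\[
h=\frac1{8sI},\qquad\tau_i=\frac1{2s}-2ih,\qquad Q_i=J_0^{(1-\delta)^i}.
\]
Let $M_i\ge1$ be the largest number of signals in $\mathcal F$ served at penalty $\tau_i$ by a dictionary with at most $Q_i$ atoms. The exact representations show that $M_0=M$.

At the other end, $\tau_I=1/(4s)$ and $Q_I\le J_0^{1/(4s)}$. A signal served at penalty $\tau_I$ has a support $S$ with $|S|<4s$ and $\|P_Sy\|_2^2>\tau_I|S|$. By \eqref{gs} with $\lambda^2=\tau_I$, it has squared correlation above $\tau_I$ with one of at most $Q_I^{4s}\le J_0$ unit vectors. By Proposition~\ref{p1}, each such vector accounts for at most $8s$ signals. Hence, for large $J_0$,
\[
\frac{M_I}{M_0}\le\frac{8sJ_0}{M}\le J_0^{-s^{1/6}/2}\le N^{-2I}.
\]
Some $i<I$ therefore satisfies
\begin{equation}\label{drop}
M_{i+1}/M_i\le N^{-2}.
\end{equation}
Fix this $i$, and set $J=\lfloor Q_i\rfloor$ and $\lambda^2=\tau_i-h$. Then $N\ge J^\gamma$. Since $I$ is fixed, $J\to\infty$ as $J_0\to\infty$, and $n=O(\log J)$.

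\subsection{Sampling the Training Signals}

Let $\mathcal F'\subseteq\mathcal F$ consist of $M_i$ signals served at penalty $\tau_i$ by one dictionary with at most $J$ atoms. Draw the $N$ columns of $Y$ independently and uniformly from $\mathcal F'$, so that $\|Y\|_F=L$. Lowering the penalty from $\tau_i$ to $\lambda^2$ lowers the cost of each non-zero code by at least $h$. Thus $G_J\ge hN$ for every outcome.

Let $\rho=h/(12sL)$. Choose a $\rho$-net of the unit sphere in $\R^n$ with at most $(3/\rho)^n$ points. This number is at most $N^n$ for large $J_0$. For each $q\le J^{1-\delta}\le Q_{i+1}$, there are then at most $N^{nq}$ dictionaries with $q$ atoms from the net.

By \eqref{drop}, each of these dictionaries serves at most a fraction $N^{-2}$ of $\mathcal F'$ at penalty $\tau_{i+1}$. The probability that it serves at least $2nq$ columns of $Y$ is at most
\[
\binom N{2nq}N^{-4nq}\le N^{-2nq}.
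\]
Since $\sum_{q\ge1}N^{-nq}<1$, we can fix $Y$ so that this happens for none of these dictionaries, for any such $q$.

Now let $D$ be any dictionary with $q\le J^{1-\delta}$ atoms, and round its atoms to the net to obtain $D'$. Suppose $D$ serves $y$ at penalty $\lambda^2$ with the code $x$. Then $\|x\|_1\le4sL$, so $\|(D-D')x\|_2\le h/3$. As $\|y-Dx\|_2<1$, rounding increases the squared error by at most $h$. Lowering the penalty to $\tau_{i+1}=\lambda^2-h$ saves at least $h$. Therefore $D'$ serves $y$ at penalty $\tau_{i+1}$.

It follows that $D$ serves fewer than $2nq$ columns at penalty $\lambda^2$. Each of them contributes at most one to the gain, and every other column contributes at most zero. Hence $G_q\le2nq$.\epf

\begin{thebibliography}{99}
\bibitem{till} A. M. Tillmann, ``On the computational intractability of exact and approximate dictionary learning,'' \emph{IEEE Signal Process. Lett.}, vol. 22, 2015.
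\bibitem{ksvd} M. Aharon, M. Elad, and A. Bruckstein, ``K-SVD: An algorithm for designing overcomplete dictionaries for sparse representation,'' \emph{IEEE Trans. Signal Process.}, vol. 54, 2006.
\bibitem{soup} S. Ravishankar, R. R. Nadakuditi, and J. A. Fessler, ``Efficient sum of outer products dictionary learning (SOUP-DIL) -- the $\ell_0$ method,'' arXiv:1511.08842, 2015.
\bibitem{soup2} S. Ravishankar, R. R. Nadakuditi, and J. A. Fessler, ``Efficient sum of outer products dictionary learning (SOUP-DIL) and its application to inverse problems,'' \emph{IEEE Trans. Comput. Imaging}, vol. 3, 2017.
\bibitem{bao} C. Bao, H. Ji, Y. Quan, and Z. Shen, ``$\ell_0$ norm based dictionary learning by proximal methods with global convergence,'' in \emph{Proc. CVPR}, 2014.
\bibitem{kc} A. Krause and V. Cevher, ``Submodular dictionary selection for sparse representation,'' in \emph{Proc. ICML}, 2010.
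\bibitem{dk} A. Das and D. Kempe, ``Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection,'' in \emph{Proc. ICML}, 2011.
\bibitem{bt} A. Bhaskara and W. M. Tai, ``Approximate guarantees for dictionary learning,'' in \emph{Proc. COLT}, 2019.
\bibitem{ep} D. Elbr\"achter and P. Petersen, ``Compositional approximation can strictly outperform superpositional approximation,'' arXiv:2606.08727, 2026.
\bibitem{str} V. Strassen, ``Gaussian elimination is not optimal,'' \emph{Numer. Math.}, vol. 13, 1969.
\bibitem{cw} D. Coppersmith and S. Winograd, ``Matrix multiplication via arithmetic progressions,'' \emph{J. Symbolic Comput.}, vol. 9, 1990.
\bibitem{glynn} D. G. Glynn, ``The permanent of a square matrix,'' \emph{European J. Combin.}, vol. 31, 2010.
\bibitem{derk} H. Derksen, ``On the nuclear norm and the singular value decomposition of tensors,'' \emph{Found. Comput. Math.}, vol. 16, 2016.
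\bibitem{four} V. L. Arlazarov, E. A. Dinic, M. A. Kronrod, and I. A. Faradzev, ``On economical construction of the transitive closure of a directed graph,'' \emph{Soviet Math. Dokl.}, vol. 11, 1970.
\bibitem{dgw} Z. Dvir, A. Golovnev, and O. Weinstein, ``Static data structure lower bounds imply rigidity,'' in \emph{Proc. STOC}, 2019.
\bibitem{ver} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\bibitem{bcs} P. B\"urgisser, M. Clausen, and M. A. Shokrollahi, \emph{Algebraic Complexity Theory}. Springer, 1997.
\bibitem{oai} OpenAI, ``An upper bound of 9/4 for the matrix multiplication exponent,'' preprint, github.com/openai/math, 2026.
\bibitem{jl} W. B. Johnson and J. Lindenstrauss, ``Extensions of Lipschitz mappings into a Hilbert space,'' \emph{Contemp. Math.}, vol. 26, 1984.
\end{thebibliography}
\end{document}
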